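# Non-Equilibrium Random Matrix Theory: The Probability that a Spectrum Stays in a Corridor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the probability that a real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) $N\times N$ matrix, undergoing Dyson Brownian motion from an arbitrary initial matrix, respects prescribed upper and lower bounds on its spectrum at finitely many times. The exponent $\Psi$ is a one-dimensional integral of the constrained maximum of an explicit cubic polynomial. For every $N$ the probability is at most $e^{-\beta\Psi/2}$. A companion lower bound holds for slightly relaxed constraints, and in the complex case its constants depend neither on $N$ nor on the initial matrix. For initial matrices of bounded norm with a limiting spectrum, we obtain the exact rate at speed $N^2$ for the spectrum to stay between two continuous, non-touching curves during a compact interval of positive times.

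## I. Introduction

Random matrix theory is often used to decide how likely a large disordered system is to be stable. Stability is a condition on every eigenvalue of a Hessian at once, and it typically has probability $e^{-O(N^2)}$. For the static Gaussian ensembles the Coulomb gas picture reduces its computation to electrostatics in the presence of hard walls [1,2].

In many applications the matrix evolves. An example is the Hessian along a path in a random landscape, modelled by Dyson Brownian motion (DBM) [3,4]. Pedro and Westphal [5] asked for the probability that DBM carries a given initial matrix to one with all eigenvalues above a given level. They estimated it by replacing the initial matrix with its mean eigenvalue, which gives a Coulomb gas in a linear potential. In this letter we dispense with that approximation and treat whole histories, with upper and lower walls at any number of times.

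At speed $N^2$ such questions can be posed as infinite-dimensional variational problems for a fluid [6], which remain under analytical and numerical study [7]. For $\beta=2$ there are Fredholm determinants and differential equations for multi-time probabilities [8]. Explicit exponents are known for special geometries, such as flat walls for non-intersecting excursions [9] and square-root boundaries [10]. Parabolic barriers and hydrodynamic large deviations in the edge scaling limit are studied in [11]. Outward deviations of an extreme eigenvalue, which have speed $N$, are treated for a general initial matrix in [12].

We solve the problem for $\beta=1,2$ with an arbitrary initial matrix and an arbitrary finite set of walls. Theorem 1 gives bounds at every $N$. Theorem 2 gives the large $N$ rate for bounded initial matrices, including the rate for continuous corridors. We have not found this formula in the literature.

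Several tools are borrowed. Solving a differential equation in the eigenvalues of an external field goes back to [13]. The commutator calculation in Lemma 2 was suggested by the commuting flows of [14]. The counting of real zeros in Lemma 3 is familiar from random tilings [15]. The residue calculus in Lemma 4 is that of Krichever's $\tau$-function [16].

## II. Dyson Brownian motion between walls

Let $\beta\in\{1,2\}$. Let $W(t)$ be Brownian motion on real symmetric or complex Hermitian matrices, with density proportional to $\exp(-\beta\,\mathrm{Tr}\,W^2/4t)$. Put $M(t)=A+W(t)$, where $A$ has eigenvalues $a_1,\dots,a_N$. The eigenvalues $\lambda(t)$ of $M(t)$ solve Dyson's stochastic differential equation [17, Sec. 4.3], with generator

$$
\mathcal L=\frac1\beta\sum_i\partial_i^2+\frac12\sum_{i\ne j}\frac{\partial_i-\partial_j}{a_i-a_j}.\tag{1}
$$

The process of [5], normalised so that the equilibrium spectrum is $[-2,2]$, is $q\,(M_0+W(t)/\sqrt N)$ with $t=q^{-2}-1$. The restoring force is therefore only a change of variables.

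A *wall* is a pair $(c_k,\zeta_k)$ with $c_k\neq0$. It acts at time $t_k=c_k^2$ and requires

$$
\lambda_{\max}(t_k)\le\zeta_k\quad\text{if }c_k>0,\qquad \lambda_{\min}(t_k)\ge\zeta_k\quad\text{if }c_k<0 .
$$

We take $n$ walls with distinct $c_k$ and $t_1\le\dots\le t_n$. If an upper and a lower wall are simultaneous, we always assume that the lower level is strictly the smaller. We write $P$ for the probability that all walls are respected, and $P_\eta$ for this probability after every wall is moved outwards by $\eta$.

## III. Variational representation

Let $\mu=\sum_i m_i\delta_{a_i}$ with $m_i>0$. A *node* is a triple $(c_j,\xi_j,m_j)$, with time $t_j=c_j^2$. Each atom gives a *source* $(0,a_i,m_i)$, and each wall gives a node $(c_k,\zeta_k,0)$. The index $i$ is reserved for sources.

Let $Y$ be a symmetric matrix and $u$ a vector, both indexed by the nodes and with nonnegative entries. We require $Y_{jk}=0$ when $c_j=c_k$, and omit these pairs from sums involving $Y$. Define

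$$
H(Y,u)=\frac13\mathrm{Tr}\,Y^3+u^TYu-\frac12\sum_{j,k}\frac{\xi_k-\xi_j}{c_k-c_j}\,Y_{jk}^2\tag{2}
$$

on the set where

$$
u_k^2=m_k+\sum_jF_{jk},\qquad F_{jk}=\frac{c_k+c_j}{c_k-c_j}\,Y_{jk}^2 .\tag{3}
$$

The exponent will be

$$
\boxed{\ \Psi(\mu)=\int_0^\infty\Phi(\zeta+yc)\,dy,\qquad \Phi(\zeta)=\max_{Y,u}H(Y,u).\ }\tag{4}
$$

With no walls we set $\Psi=0$.

The antisymmetric quantity $F_{jk}$ has the sign of $t_k-t_j$. So (3) describes a flow forward in time: node $k$ creates mass $m_k$, sends $F_{kl}$ to each later node $l$, and sends $u_k^2$ to a final *sink*. We call $(\xi_k-\xi_j)/(c_k-c_j)$ the *slope* of a pair.

**Lemma 1.**

(a) $\Phi$ is finite, nonnegative, convex in $\xi$ and continuous in $(c,\xi,m)$. This remains true if the walls are given masses $m_k\ge0$.

(b) For massless walls, $\Phi(\zeta+yc)=0$ for large $y$. The function $\Psi$ is finite, continuous and convex in $\xi$, and does not decrease when a wall is added. It is locally bounded in the wall data, uniformly over $\mu$ of given mass supported in a given bounded set.

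(c) Let $c_1\to0$ with fixed sign while all other data converge, the other $|c_k|$ to distinct positive limits. If the limiting sources respect the first wall strictly, then $\Psi$ converges to its value without that wall.

*Proof.* (a) The point $Y=0$ is feasible, and $H$ is affine in $\xi$. This gives nonnegativity and convexity.

Write $Y=Y'+Y''$, where $Y''$ contains the entries joining simultaneous walls, and let $\|\cdot\|$ be the Hilbert–Schmidt norm. The forward flows sum to at most $n|m|$, where $|m|$ is the total mass. Hence $\|Y'\|\le\kappa$, where $\kappa$ depends only on $n$, $|m|$ and a bound for the ratios $|c_k-c_j|/|c_k+c_j|$ of the pairs in $Y'$.

A triangle contains at most one simultaneous pair, and such pairs have positive slope. Therefore
$$H\le\kappa_1(1+\|Y''\|)-\kappa_2\|Y''\|^2,\qquad\kappa_2>0 .$$
The same bounds, with the same splitting, hold for nearby data. So maximisers exist and are locally bounded, and $\Phi$ is upper semicontinuous.

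The constraints are linear in the squares of the entries, and there is a feasible point with all allowed entries positive. Mixing squares with this point shows that feasible points with all $u_k>0$ are dense. Their matrices $Y$ remain feasible for nearby data, which gives lower semicontinuity.

(b) For massless walls, $\sum_{\rm walls}u_k^2=\sum_{i,k}Y_{ik}^2\le\|Y\|^2$. Every allowed pair contains a wall, so $u^TYu\le2\sqrt{|m|}\,\|Y\|^2$. Also $\frac13\mathrm{Tr}\,Y^3\le\mathrm{Tr}\,Y'Y^2\le\kappa\|Y\|^2$. Replacing $\zeta$ by $\zeta+yc$ adds $y$ to every slope. Thus $\Phi=0$ once all slopes exceed $2\kappa+4\sqrt{|m|}$.

None of these bounds involves the number of sources. A feasible point stays feasible, with the same value, when a wall with zero entries is added. The claims now follow from (a).

(c) The ratios defining $\kappa$ stay bounded and the slopes stay bounded below. So the integrands in (4) are uniformly bounded, with uniformly bounded support.

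The slopes $(\zeta_1-a_i)/c_1$ tend to $+\infty$. Since $\Phi\ge0$, maximisers have $Y_{i1}\to0$. By (3), all entries belonging to the first wall then tend to zero, and limit points are feasible for the problem without it. This gives the upper bound on the limit of $\Phi$. Monotonicity and continuity give the lower bound, and dominated convergence finishes the proof. ∎

The number of variables can be made independent of $N$. Fix the entries that involve no source. Then $H$ is concave in the variables $(Y_{i1}^2,\dots,Y_{in}^2,u_i^2)$, which range over a product of simplices. Impose the wall constraints with multipliers $\nu_k$ and apply the minimax theorem. Each source then maximises a quadratic form with nonnegative off-diagonal entries on a sphere. Hence

$$
\Phi=\sup_{Y,u}\inf_{\nu\in\mathbb R^n}\Big\{H(Y,u)+\sum_k\nu_k\Big(u_k^2-\sum_jF_{jk}\Big)+\int\lambda_{\max}\begin{pmatrix}Y+D(x)&u\\u^T&0\end{pmatrix}d\mu(x)\Big\}.\tag{5}
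$$

Here $Y,u\ge0$ are indexed by the walls only and are not subject to (3), and $D(x)=\mathrm{diag}\big((x-\zeta_k)/c_k-\nu_k\big)$.

We use (4) and (5) to define $\Psi(\mu)$ for every compactly supported $\mu$. The integrand in (5) is $t_1^{-1/2}$-Lipschitz in $x$. With the uniform bounds proved in Lemma 1(b), this shows that $\Psi$ is weakly continuous on probability measures supported in a fixed bounded set.

## IV. Saddle point evaluation

In this section the wall times are distinct and **all nodes have positive mass**. The wall masses are a regulator, removed in Lemma 4. We first show that the matrix $Y$ collapses to two numbers per node.

**Lemma 2.** Every maximiser has the form

$$
u_k=\sqrt{r_k}>0,\qquad Y_{jk}=u_ju_k\,\frac{c_k-c_j}{z_k-z_j},\tag{6}
$$

where $z_j<z_k$ whenever $c_j<c_k$, and

$$
\xi_k=z_k+\sum_{j:\,t_j\ne t_k}\frac{(t_k-t_j)r_j}{z_k-z_j},\qquad
m_k=r_k-\sum_{j:\,t_j\ne t_k}\frac{(t_k-t_j)r_jr_k}{(z_k-z_j)^2}.\tag{7}
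$$

*Proof. Positivity.* Join $j$ to $k$ if $Y_{jk}>0$, and join $k$ to the sink if $u_k>0$. Every node has positive outflow, so this graph is connected.

Suppose that a missing allowed edge would close a triangle. Mix the squared entries, with weight $\eta$, with those of a strictly positive feasible point. This gains a term of order $\sqrt\eta$ in $H$ and loses only $O(\eta)$, a contradiction. So no node is at distance two from the sink. Hence all $u_k$ are positive, and then so are all allowed $Y_{jk}$.

*Stationarity.* With multipliers $\nu_k$ for (3), the critical point equations are $(Yu)_k=-\nu_ku_k$ and

$$
(Y^2)_{jk}+u_ju_k=\Lambda_{jk}Y_{jk},\qquad \Lambda_{jk}=\frac{\xi_k-\xi_j+(\nu_k-\nu_j)(c_k+c_j)}{c_k-c_j}\tag{8}
$$

for $c_j\ne c_k$. Write $\{\cdot,\cdot\}$ for the anticommutator and set

$$
C=\mathrm{diag}(c_k),\quad E=\mathrm{diag}(\xi_k+2\nu_kc_k),\quad K=Y+\mathrm{diag}(\nu_k),\quad U=uu^T,\quad L=E-\{C,K\}.
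$$

The equations become $Ku=0$ and $[C,K^2+U]=[E,K]$. The second is the same as $[L,K]=[C,U]$.

Define $Z=\mathrm{diag}(z_k)$ by $Zu=Lu$. Put $S=L-Z$ and $R=[C,U]-[Z,K]$. We shall show that $R=0$.

*An equation for $R$.* Since $Su=Ku=0$,

$$
(SCu)_k=\sum_jS_{kj}(c_j-c_k)u_j=-\sum_j(c_j^2-c_k^2)Y_{kj}u_j=-(KC^2u)_k .
$$

Therefore $[S,[C,U]]=SCU+UCS=[[C^2,U],K]$. We also have $\{C,R\}=[C^2,U]+[Z,L]$. The Jacobi identity now gives

$$
[L,R]=[S,[C,U]]+[[Z,L],K]=[\{C,R\},K].
$$

Adding $[\{C,K\},R]$ to both sides gives $[E,R]=[C,\{K,R\}]$. Entry by entry, this says $\{Y,R\}_{jk}=\Lambda_{jk}R_{jk}$ for $c_j\ne c_k$.

*Conclusion.* The matrix $R$ is antisymmetric and vanishes where $c_j=c_k$. So we can write $R_{jk}=Y_{jk}\phi_{jk}$ with $\phi$ antisymmetric. Using (8), the last equation becomes

$$
\sum_lY_{jl}Y_{lk}(\phi_{jk}+\phi_{kl}+\phi_{lj})+u_ju_k\phi_{jk}=0 .
$$

Multiply by $Y_{jk}\phi_{jk}$ and sum:

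$$
\frac13\sum_{j,k,l}Y_{jk}Y_{kl}Y_{lj}(\phi_{jk}+\phi_{kl}+\phi_{lj})^2+\sum_{j,k}Y_{jk}u_ju_k\phi_{jk}^2=0 .
$$

Thus $R=0$. This is (6), and positivity of $Y$ gives the ordering of the $z_k$. Equations (7) are $Zu=Lu$ and (3). ∎

To study (7), introduce the rational functions

$$
v(z)=\sum_j\frac{r_j}{z-z_j},\qquad X(z,t)=z+\sum_j\frac{(t-t_j)r_j}{z-z_j}.
$$

Write $X_k=X(\cdot,t_k)$, and write $X_0$ for $X$ at the time of the sources. Then $X_k$ is regular at $z_k$, and (7) reads $\xi_k=X_k(z_k)$ and $m_k=r_kX_k'(z_k)$.

Let a dot denote a variation of the parameters $r_j,z_j,t_j$ at fixed $(z,t)$. The form $\omega=\dot v\,dX-\dot X\,dv$ in the variable $z$ does not depend on $t$, and $\omega/dz\to0$ at infinity. We may also write it as $\dot v\,dX_k-\dot X_k\,dv+\dot t_k\,v\,dv$. Expanding at $z_k$ shows that its polar part there is that of

$$
\Big(\frac{r_k\dot\xi_k}{(z-z_k)^2}+\frac{\dot m_k}{z-z_k}\Big)dz+\dot t_k\,v\,dv.\tag{9}
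$$

The bracketed terms add if several sources coincide.

**Lemma 3.** For all $\xi$ and all positive masses, (7) has exactly one solution with $r>0$ and $z$ ordered as in Lemma 2. It is real analytic in $\xi$, $m$ and the times.

*Proof.* Let $\mathcal D$ be the set of ordered $(r,z)$ with $r>0$ for which (7) gives positive masses. It is connected. Indeed, it is preserved when $r$ is scaled down, the ordered $z$ form a convex set, and over a compact set of such $z$ it contains all small $r$.

We show that $(r,z)\mapsto(m,\xi)$ is a proper local diffeomorphism from $\mathcal D$ to the convex set $\{m>0\}$. It is then a covering, hence a bijection. Analyticity follows from the implicit function theorem.

*The differential is injective.* First, for real $t$ and $x$, the function $X(\cdot,t)-x$ has at most two non-real zeros, counted with multiplicity. To see this, note that its poles, including $\infty$, cut the circle $\mathbb R\cup\{\infty\}$ into as many arcs as it has zeros. The poles with positive residue are consecutive, and the pole at infinity behaves like one with negative residue. So all but at most two arcs join poles of the same type, and each such arc contains a zero.

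It follows that $X_0'$ and $v'$ have no common non-real zero $z_*$. Otherwise, since $\mathrm{Im}\,v(z_*)\neq0$, we could choose a real $t$ making $x=X(z_*,t)$ real. Both $z_*$ and $\bar z_*$ would then be double zeros.

Now suppose that $\dot m=\dot\xi=0$ at fixed times. By (9), $\omega=0$, so $\dot X_0/X_0'=\dot v/v'$. This rational function has no non-real poles, by the previous paragraph. It has no real poles, because $X_0'$ is positive on the real line and has a double pole at each wall. It vanishes at infinity, so $\dot X_0=0$. Thus $\dot r_k=\dot z_k=0$ for the walls. The equations $\xi_i=X_0(z_i)$ and $m_i=r_iX_0'(z_i)$ give the same for the sources.

*The map is proper.* Take a sequence along which $(m,\xi)$ converges, with positive limiting masses. The $r_k$ and the flows $F_{jk}=(t_k-t_j)r_jr_k/(z_k-z_j)^2$ are bounded. Hence the $j$th term in the equation for $\xi_k$ is $O(\sqrt{r_j/r_k})$. Pass to a subsequence on which all $r_k$ and all $z_k-z_j$ have limits, possibly infinite.

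If no $r_k$ tends to zero, the $z_k$ are bounded and those with different times stay apart. A subsequence then converges in $\mathcal D$.

Otherwise, take a latest node $k$ with $r_k\to0$. Its outflow is at least $m_k$, so $F_{kl}\not\to0$ for some later wall $l$. This forces $z_k-z_l\to0$. Also $r_l\not\to0$, so $z_l$ is bounded. Among the nodes $j\ne l$ with $z_j-z_l\to0$, choose along a subsequence the one with largest $r_j$. In the equation for $\xi_j$:

- the term from $l$ diverges;
- the terms from the rest of this cluster are bounded, by the choice of $j$;
- the remaining terms have denominators bounded away from zero.

Since $z_j$ and $\xi_j$ are bounded, this is a contradiction. ∎

From now on there are $N$ sources of mass one, and each wall has mass $\epsilon$. We move the sources to a time $\tau<t_1$, so that $c_k$ becomes $\pm\sqrt{t_k-\tau}$. Equations (7) keep their form, since they involve only time differences. Write $\Phi_\epsilon$ for the maximum, $\Psi(\tau,a)$ for (4) at $\epsilon=0$, and $\theta_k=1/(t_k-\tau)$.

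The function

$$
X_0(z)=z+\sum_{\rm walls}\frac{(t_k-\tau)r_k}{z_k-z}
$$

maps the pole-free interval containing the sources increasingly onto $\mathbb R$. Its inverse $w$ satisfies $w(a_i)=z_i$ and $w'(a_i)=r_i$. Define

$$
G(x)=\sum_i\frac1{x-a_i}-v(w(x)),\qquad B(x,\tilde x)=\frac1{(x-\tilde x)^2}-\frac{w'(x)w'(\tilde x)}{(w(x)-w(\tilde x))^2}.
$$

The apparent singularities cancel, so both functions are real analytic in their arguments and in the data. Cauchy–Schwarz gives $(X_0(z)-X_0(\tilde z))^2\le(z-\tilde z)^2X_0'(z)X_0'(\tilde z)$, so $B\ge0$.

**Lemma 4.** Fix $\zeta$ and a compact convex set of points $(\tau,a)$ with $\tau<t_1$. On this set $\Psi$ is the uniform limit, as $\epsilon\to0$, of analytic functions $\Psi_\epsilon$ satisfying

$$
\partial_i\Psi_\epsilon=G(a_i),\qquad
\partial_\tau\Psi_\epsilon=\frac12\sum_iG(a_i)^2-\frac12\sum_{i,i'}\frac{G(a_i)-G(a_{i'})}{a_i-a_{i'}},\tag{10}
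$$

$$
-O(\epsilon)\le\partial_i^2\Psi_\epsilon=G'(a_i)+B(a_i,a_i)\le\theta_1 .\tag{11}
$$

The double sum includes the diagonal terms $G'(a_i)$.

*Proof. A closed form.* For distinct $a_i$, set

$$
\pi_k=\tfrac12\operatorname*{Res}_{z_k}v^2\,dX_k,\qquad \mathcal H=\tfrac16\sum_i\operatorname*{Res}_{z_i}v^3\,dX_0 .
$$

Integration by parts gives $\dot\pi_k=\operatorname{Res}_{z_k}v\,\omega$ and $\dot{\mathcal H}=\frac12\sum_i\operatorname{Res}_{z_i}v^2\omega$.

To each parameter $p$ attach a function $f_p$ defined near the poles of $v$. For $p=\xi_k$ it is $-v$ near $z_k$. For $p=\tau$ it is $v^2/2$ near the sources. Near the other poles it is zero. Let $\Omega_p$ be the sum of the polar parts of $f_p$. By (9), the variation $\partial_p$ has $\omega=d\Omega_p$. So the coefficients of $\alpha=\mathcal H\,d\tau-\sum_k\pi_k\,d\xi_k$ satisfy

$$
\partial_p\alpha_{p'}=\sum\operatorname{Res}f_{p'}\,d\Omega_p .
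$$

This is symmetric in $p$ and $p'$, because each of the following forms has total residue zero:

- $(f_p-\Omega_p)\,d(f_{p'}-\Omega_{p'})$, which is regular;
- $f_p\,df_{p'}$, which is locally exact;
- $\Omega_p\,d\Omega_{p'}$, which is rational with no residue at infinity.

Thus $\alpha$ is closed. In particular, using translation invariance for the second identity,

$$
\partial_{\xi_j}\pi_k=\frac{r_jr_k}{(z_j-z_k)^2}\quad(j\ne k),\qquad\sum_j\partial_{\xi_j}\pi_k=0.\tag{12}
$$

*Derivatives.* Evaluate the source residues in the coordinate $x=X_0(z)$, where $v=\sum_i(x-a_i)^{-1}-G$. This gives $\pi_i=\sum_{i'\ne i}(a_i-a_{i'})^{-1}-G(a_i)$, and shows that $\mathcal H$ is the last expression in (10).

Hence $\alpha+d\sum_{i<i'}\ln|a_i-a_{i'}|$ extends to an analytic closed form on the whole convex set of $(\tau,a,\zeta)$ with $\tau<t_1$. Let $\Psi_\epsilon$ be a primitive. It satisfies (10).

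The variation of $v(w(x))$ at fixed $x$ and fixed times is $\omega/dX_0$. So (9) gives $\partial_{a_i}G(x)=B(x,a_i)$, which proves the equality in (11). By (12),

$$
\partial_i^2\Psi_\epsilon=\sum_{\rm walls}\theta_kF_{ik}-\sum_{i'\ne i}B(a_i,a_{i'})\le\theta_1 .
$$

*Identification of the limit.* The envelope theorem, (6) and (12) give

$$
\partial_{\xi_j}\Phi_\epsilon=\sum_{k:\,c_k\ne c_j}(c_k-c_j)\frac{r_jr_k}{(z_k-z_j)^2}=\partial_{\xi_j}\sum_{\rm walls}c_k\pi_k .
$$

So $\Phi_\epsilon-\sum c_k\pi_k$ does not depend on $\xi$.

Fix a large $y_0$. Near the levels $\zeta+y_0c$, nodes with different times are far apart, and (7) is a small perturbation of $r=m$, $z=\xi$. By the contraction principle it has an ordered solution that is analytic up to and including $\epsilon=0$. For $\epsilon>0$ the ratios $r_k/m_k$ are close to one, so this is the solution of Lemma 3.

At $\epsilon=0$ this solution has $r_k=0$ at every wall, and $X_0(z)=z$. So $G$, $\mathcal H$ and the wall coefficients $\pi_k$ vanish identically there. For $\epsilon>0$ they are $O(\epsilon)$, together with their derivatives. By Lemma 1, $\Phi_\epsilon\to0$ at these levels. Consequently

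$$
\Psi_\epsilon(\tau,a,\zeta)=\Psi_\epsilon(\tau,a,\zeta+y_0c)+\int_0^{y_0}\Phi_\epsilon(\zeta+yc)\,dy+o(1),
$$

where the last term does not depend on $a$. After subtracting a constant, the first term on the right is $O(\epsilon)$ in $C^2$. The integral is convex in $a$ and converges uniformly to $\Psi$ by Lemma 1. This proves the convergence and the lower bound in (11). ∎

Equation (10) is the backward equation of DBM up to diagonal terms. The next estimate controls them, and it does not involve $N$. Put $h_n=1+\frac12+\dots+\frac1n$.

**Lemma 5.** $\ \sum_iB(a_i,a_i)\le h_n\sum_{k=1}^n\theta_k$.

*Proof.* Label the sink $n+1$, with $F_{j,n+1}=r_j$ and $\theta_{n+1}=0$. Put $\chi_{ik}=r_i/(z_k-z_i)$ for the walls and $\chi_{i,n+1}=0$. For each source, $(F_{ik})_{1\le k\le n+1}$ is a probability vector. Taylor expansion gives

$$
B(a_i,a_i)=r_i^2\Big[\frac{X_0'''}{6X_0'}-\Big(\frac{X_0''}{2X_0'}\Big)^2\Big](z_i)=\sum_kF_{ik}\chi_{ik}^2-\Big(\sum_kF_{ik}\chi_{ik}\Big)^2 ,
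$$

which is a variance. Direct substitution gives, for $1\le k<l\le n+1$,

$$
(\chi_{ik}-\chi_{il})^2=(\theta_k-\theta_l)\,\frac{F_{ik}F_{il}}{F_{kl}} .
$$

Conservation of flow at wall $k$ implies

$$
\sum_{l>k}\sum_iF_{ik}F_{il}\le\sum_iF_{ik}\le\sum_{l>k}F_{kl}.
$$

So some $l>k$ has $\sum_iF_{ik}F_{il}\le F_{kl}$. For this $l$, the vectors $\chi_k=(\chi_{ik})_i$ satisfy $\|\chi_k-\chi_l\|^2\le\theta_k-\theta_l$. Follow such steps to the sink and apply Cauchy–Schwarz:

$$
\|\chi_k\|\le\sum_{j=1}^n\sqrt{\theta_j-\theta_{j+1}}\le\Big(h_n\sum_j j(\theta_j-\theta_{j+1})\Big)^{1/2}=\Big(h_n\sum_j\theta_j\Big)^{1/2}.
$$

For every $i$, the largest $\chi_{ik}$ belongs to the earliest upper wall and the smallest to the earliest lower wall, with the sink replacing a missing one. A variance is at most a quarter of the squared range. Summing over $i$ gives the claim. ∎

## V. Transition probabilities – the rate function

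**Theorem 1.** Let $\beta\in\{1,2\}$. Take any $N$, any $A$ and any walls as in Section II. Put

$$
\Psi=\Psi\Big(\sum_i\delta_{a_i}\Big),\qquad \gamma=\frac{\beta h_n+(2-\beta)N}{4}.
$$

Then

$$
P\le e^{-\beta\Psi/2}.\tag{13}
$$

For all $0<\delta<t_1$ and $b>0$, with $\eta=(2+2b)\sqrt\delta$,

$$
P_\eta\ge e^{-\beta\Psi/2}\prod_{k=1}^n\Big(\frac{\delta}{t_k}\Big)^{\gamma}-2n\,e^{-\beta b^2/4}.\tag{14}
$$

*Proof.* Almost surely no eigenvalue lies exactly on a wall, so $P$ and $P_\eta$ are continuous in the wall times. So is $\Psi$. We may therefore assume that the times are distinct.

*An approximate martingale.* Let $V_\epsilon=e^{-\beta\Psi_\epsilon/2}$. By (1), (10) and (11),

$$
-\frac{(\partial_\tau+\mathcal L)V_\epsilon}{V_\epsilon}=\frac{2-\beta}4\sum_i\partial_i^2\Psi_\epsilon+\frac\beta4\sum_iB(a_i,a_i).
$$

By (11) and Lemma 5, the right side lies between $-O(\epsilon)$ and $\gamma\sum_k\theta_k$.

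Let $V_k(\tau)$ be $e^{-\beta\Psi(\tau,\lambda(\tau))/2}$, computed with walls $k,\dots,n$ only. Then $V_k\le V_{k+1}\le V_{n+1}=1$. Apply Itô's formula to $V_\epsilon$, stopped when $\lambda$ leaves a large ball. Let $\epsilon\to0$, and then remove the stopping by bounded convergence. For $\tau<\tau'<t_k$ this gives

$$
V_k(\tau)\prod_{l\ge k}\Big(\frac{t_l-\tau'}{t_l-\tau}\Big)^\gamma\le\mathbb E\,[V_k(\tau')\mid\mathcal F_\tau]\le V_k(\tau).\tag{15}
$$

*Upper bound.* Let $\tau'\uparrow t_k$. If wall $k$ is strictly respected, Lemma 1(c) gives $V_k(\tau')\to V_{k+1}(t_k)$. By Fatou's lemma, with $t_0=0$,

$$
V_k(t_{k-1})\ge\mathbb E\,[\mathbf 1_{\{\text{wall }k\text{ respected}\}}V_{k+1}(t_k)\mid\mathcal F_{t_{k-1}}].
$$

Iterating proves (13).

*Two estimates for one wall.* Consider a single upper wall at level $\zeta$, a time $\delta$ ahead of the configuration $a$. Define

$$
e(a)=\min_{z>\max a_i}\Big[z+\delta\sum_i\frac1{z-a_i}\Big].
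$$

At the minimum, $\rho_i=\delta/(z-a_i)^2$ is a probability vector and $e(a)=\sum_i(\rho_ia_i+2\sqrt{\delta\rho_i})$. Choose $Y_{i1}^2=\rho_i$ in (2) and use $\sqrt{1-\rho_i}\ge1-\rho_i$. This gives $\Phi\ge(e(a)-\zeta)/\sqrt\delta-2$, and so

$$
\Psi\ge\tfrac12\big((e(a)-\zeta)/\sqrt\delta-2\big)_+^2.\tag{16}
$$

Next we use a standard Gaussian comparison [18]. On unit vectors $x$, the increments of $x^*W(\delta)x$ have variance at most $(4\delta/\beta)\|x-\tilde x\|^2$. Let $g$ be a standard Gaussian vector in $\mathbb R^{\beta N}$. The Sudakov–Fernique inequality, followed by completing the square, gives for $z>\max a_i$

$$
\mathbb E\lambda_{\max}(A+W(\delta))\le\mathbb E\max_x\big[x^*Ax+2\sqrt{\delta/\beta}\;g\cdot x\big]\le z+\delta\sum_i\frac1{z-a_i}.
$$

Gaussian concentration then yields

$$
\mathbb P\big(\lambda_{\max}(A+W(\delta))>e(a)+b\sqrt\delta\big)\le e^{-\beta b^2/4}.\tag{17}
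$$

*Lower bound.* Put $\tau_0=0$ and $\tau_k=t_k-\delta$. For an upper wall, let $\mathcal G_k$ be the event $e(\lambda(\tau_k))\le\zeta_k+(2+b)\sqrt\delta$. For a lower wall, use the reflected event. By (16) and monotonicity in the set of walls,

$$
V_k(\tau_k)\le\mathbf 1_{\mathcal G_k}V_{k+1}(\tau_k)+e^{-\beta b^2/4}.
$$

Apply the left inequality of (15) successively on the intervals $[\tau_{k-1},\tau_k]$. The factors telescope, and

$$
\mathbb P\Big(\bigcap_k\mathcal G_k\Big)\ge e^{-\beta\Psi/2}\prod_k(\delta/t_k)^\gamma-n\,e^{-\beta b^2/4}.
$$

By (17), the probability that $\mathcal G_k$ occurs and wall $k$ is overshot by more than $\eta$ is at most $e^{-\beta b^2/4}$. This proves (14). ∎

We now pass to the scaling in which the spectrum has width of order one.

**Theorem 2.** Let $\beta\in\{1,2\}$ and $M(t)=A_N+W(t)/\sqrt N$. Suppose that the $A_N$ have uniformly bounded operator norm, and let $\mu_N$ be their normalised spectral measures.

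(a) For fixed walls as in Section II, there is a constant $\kappa$ such that for large $N$

$$
0\le-\ln P-\frac\beta2N^2\,\Psi(\mu_N)\le\begin{cases}\kappa\ln N,&\beta=2,\\ \kappa N\ln N,&\beta=1.\end{cases}
$$

(b) Suppose also that $\mu_N\to\mu$ weakly. Let $f_-<f_+$ be continuous on $[T_1,T_2]\subset(0,\infty)$; either curve may be absent. Then

$$
\lim_{N\to\infty}-\frac2{\beta N^2}\ln\mathbb P\big(f_-(t)\le M(t)\le f_+(t)\text{ for all }t\in[T_1,T_2]\big)=\sup\Psi(\mu)<\infty .
$$

The supremum is over finite sets of walls $(\pm\sqrt t,f_\pm(t))$ with $t\in[T_1,T_2]$ and $t>0$. The case $T_1=0$ is also allowed if the spectra of the $A_N$ lie in a fixed compact subset of $(f_-(0),f_+(0))$.

*Proof.* (a) In the units of Section II the walls have parameters $c_k/\sqrt N$. Rescaling $Y$, $u$ and $y$ by $\sqrt N$ shows that the exponent in Theorem 1 is $N^2\Psi(\mu_N)$. So (13) gives the left inequality.

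For the right inequality, move the walls inwards by $\eta=N^{-2}$. Apply (14) with $b=N^2$ and $\sqrt\delta=\eta/(2+2b)$. By Lemma 1(b), $\Psi(\mu_N)$ is convex and locally bounded in $\zeta$, uniformly in $N$. It is therefore uniformly locally Lipschitz, and the move changes the exponent by $O(1)$. The product in (14) is $N^{-O(\gamma)}$, and the subtracted term is negligible.

(b) Narrow the corridor by $\eta$ on each side, where $|\eta|$ is small. Let $\overline\Psi(\eta)$ be the corresponding supremum, and let $\ell_-(\eta)\le\ell_+(\eta)$ be the lower and upper limits of the left side. Part (a) and continuity in $\mu$ give $\overline\Psi(\eta)\le\ell_-(\eta)$.

Fix a small $\eta'>\eta$ and a grid of mesh $\Delta$ containing $T_1$ and $T_2$. Given the values at the grid times, $M(t)$ is their linear interpolation plus independent matrix bridges. With probability tending to one, all these bridges have operator norm at most $6\sqrt\Delta$. Linear interpolation preserves matrix inequalities, and $f_\pm$ are uniformly continuous.

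So for small $\Delta$, respecting the $\eta'$-corridor on the grid implies respecting the $\eta$-corridor throughout, with conditional probability tending to one. Hence

$$
\overline\Psi(\eta)\le\ell_-(\eta)\le\ell_+(\eta)\le\Psi_{\rm grid}(\eta')\le\overline\Psi(\eta').
$$

The grid value is finite, so $\overline\Psi$ is finite near zero. It is also convex, hence continuous there. Set $\eta=0$ and let $\eta'\downarrow0$. ∎

As a check, take $\mu=\delta_0$ and one wall with $c=1$. Then $\Phi=\max_{0\le r\le1}(2r\sqrt{1-r}-\zeta r)$. At $\zeta=0$, (4) gives $\Psi=\frac12\ln3$, which is the Dean–Majumdar exponent $\beta\ln 3/4$ [2].

A new case is the transition between two fluctuated ensembles with arbitrary edges. Draw the initial matrix from the static ensemble conditioned on $\lambda_{\min}\ge\zeta_{\rm in}$, and ask for $\lambda_{\min}\ge\zeta_{\rm fin}$ when the correlation has decayed to $q\in(0,1)$. This corresponds to $\mu=\delta_0$ with walls $(-q,q\zeta_{\rm in})$ and $(-1,\zeta_{\rm fin})$. Equation (2) becomes

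$$
\begin{aligned}
\Phi=\max\Big\{&2\sqrt{r_0r_1f_1}+2\sqrt{r_0r_2f_2}+2\sqrt{\tfrac{1-q}{1+q}f_3}\,\big(\sqrt{r_1r_2}+\sqrt{f_1f_2}\big)\\
&+\zeta_{\rm in}f_1+\zeta_{\rm fin}f_2+\frac{\zeta_{\rm fin}-q\zeta_{\rm in}}{1+q}f_3\Big\},
\end{aligned}
$$

where $r_0=1-f_1-f_2$, $r_1=f_1-f_3$ and $r_2=f_2+f_3$, and all six quantities are nonnegative. Here $\Psi=\int_0^\infty\Phi(\zeta_{\rm in}-y,\zeta_{\rm fin}-y)\,dy$. The transition probability is $\exp[-\frac\beta2N^2(\Psi-\Psi_{\rm in})+o(N^2)]$, where $\Psi_{\rm in}$ is the exponent of the first wall alone.

## VI. Discussion

For real and complex Gaussian matrices, we have reduced the exponent of any finite history of spectral bounds to a one-dimensional integral of a finite-dimensional variational problem. Continuous corridors follow by taking a supremum.

Equation (5) shows how the initial state is remembered. It enters through the average, over the initial spectrum, of the top eigenvalue of an $(n+1)\times(n+1)$ matrix that is affine in $x$. That eigenvalue is convex in $x$, so Jensen's inequality gives $\Psi(\mu)\ge\Psi(\delta_{\bar a})$ for a probability measure $\mu$ with mean $\bar a$. The linear potential approximation of [5] replaces $\mu$ by $\delta_{\bar a}$. At speed $N^2$ it can therefore only overestimate the probability, for every system of walls. In the DBM model of a landscape, the suppression it predicts for reaching a positive Hessian at a given distance is a lower bound on the true suppression.

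We have not treated the symplectic ensemble, where the factor $2-\beta$ in the proof of Theorem 1 changes sign. Nor have we determined the exact prefactor in Theorem 2(a).
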